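# ON NEWTON'S METHOD USING MOMENT MAJORANTS: THE EXACT THRESHOLD OF REGULAR CONVERGENCE FOR A CLASS OF RANDOM GRADIENT SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend Kantorovich's majorant principle to random polynomial systems $x=G(x)$ of fixed degree, in dimension $n\to\infty$, whose coefficient tensors have bounded norms. The majorant is a second random system whose coefficients dominate the given ones in all mixed moments. Suppose that, with overwhelming probability, the continuation path of the majorant is bounded and well conditioned. Then Newton's method for the given system, started at the origin, converges *regularly*: quadratically, and with bounded inverse Jacobians along its steps. A system with nonnegative mixed moments majorizes itself, and the condition is then necessary and sufficient.

We apply this to the minimization of $\frac12|x|^2-H(x)$, where $H$ is a mixed $p$-spin polynomial of degree at least three, with a linear term and independent standardized subgaussian coefficients. Convergence is regular if and only if an explicit number $\Lambda$ is less than one. For Gaussian coefficients and $\Lambda>1$, there is with overwhelming probability no local minimizer at all.

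**MSC 2020.** 65H10, 49M15, 47H07, 60B20, 60G60.

**Keywords.** Newton's method, semilocal convergence, majorant principle, random polynomial system, continuation, sharp threshold, universality.

## 1. INTRODUCTION

The subject of this paper is the computation of a solution $x^\star$ of

$$F(x)=0, \tag{1.1}$$

where $F$ is a polynomial map of $\mathbb R^n$ of fixed degree and $n$ is large, by Newton's method

$$x_{k+1}=x_k-F'(x_k)^{-1}F(x_k)\qquad(k\ge0). \tag{1.2}$$

Let $\|F'(x_0)^{-1}F(x_0)\|\le\eta$. Kantorovich's theorem [16] gives convergence when $\eta$ times the Lipschitz constant of $F'(x_0)^{-1}F'$ is at most $\frac12$. Huang [14] and Gutiérrez [11] use the second derivative. In the version of [11], if

$$\|F'(x_0)^{-1}F''(x_0)\|\le c,\qquad \|F'(x_0)^{-1}(F''(x)-F''(x_0))\|\le a\|x-x_0\|,$$

then (1.2) converges provided that

$$\eta-t+\tfrac c2t^2+\tfrac a6t^3\quad\text{has a positive root.} \tag{1.3}$$

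Argyros and Hilout [2] bring in the center-Lipschitz constant $b$ of the first derivative as well. They obtain a criterion in $a,b,c,\eta$, and a majorizing sequence that is finer when $b<c+a\eta/2$.

Two questions lie behind these refinements: how fine can a majorant be, and where does convergence actually end? For a large system, norms of derivatives do not settle them, because norms ignore the cancellation among coefficients of different signs. We keep the idea of a majorant and change the meaning of majorization.

Take $x_0=0$ and write

$$F(x)=x-G(x),\qquad G(x)=\sum_{p=0}^dA_p(x,\dots,x), \tag{1.4}$$

with $p$-linear maps $A_p$. The usual normalization $F'(x_0)=I$ is the case $A_1=0$. Let the array $w$ of all entries of $A_0,\dots,A_d$ be random. A second map $\hat G$, with array $\hat w$, is a *moment majorant* of $G$ if

$$|\mathbb E\,w^\alpha|\le\mathbb E\,\hat w^\alpha\qquad\text{for every monomial } w^\alpha. \tag{1.5}$$

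The entries may be dependent, and those of the majorant may have both signs. For example, a symmetric Gaussian tensor majorizes itself.

Under the boundedness assumption (2.1), and with regularity as in Definition 1, we prove the following.

(a) If the path $x=\lambda\hat G(x)$, $0\le\lambda\le1$, is regular, then Newton's method for $G$ converges regularly. Its errors are asymptotically bounded by those for $\hat G$ (Theorem 6).

(b) If $w$ has nonnegative mixed moments, then Newton's method converges regularly *if and only if* its own path is regular (Theorem 7). Thus undamped Newton steps reach as far as regular continuation does.

(c) Consider $F=\nabla f$, where

$$f(x)=\tfrac12|x|^2-H(x),\qquad H(x)=\frac1{\sqrt n}\sum_{p=1}^{d+1}\gamma_p\langle g^{(p)},x^{\otimes p}\rangle. \tag{1.6}$$

Here $d\ge2$, $\gamma_p\ge0$, $\gamma_1\gamma_{d+1}>0$, and the entries of the tensors $g^{(p)}$ are independent, standardized and uniformly subgaussian. Put

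$$\psi(t)=\sum_pp\gamma_p^2t^{p-1},\qquad \Phi(t)=\frac{\psi(t)+t\psi'(t)}{\sqrt{t\psi(t)}},\qquad \Lambda=\min_{t>0}\Phi(t). \tag{1.7}$$

Then Newton's method converges regularly if and only if $\Lambda<1$, whatever the laws of the entries (Theorem 13). For Gaussian entries and $\Lambda>1$, with overwhelming probability $f$ has no local minimizer. In the simplest Gaussian case, Kantorovich's constant $\frac12$ is replaced by about $1.216$ (Example 15).

Several ingredients have predecessors. Majorants in ordered spaces go back to Kantorovich [15]. For systems with nonnegative coefficients, the monotonicity of Newton's method and its combinatorial expansion are known [9], [20], as is the continuation of positive solutions [17]. The monotonicity of even moments is the majorant property of Hardy and Littlewood [12], and trace moments are used to compare matrix norms in [4]. Our contribution is to combine these ideas into an order under which a random system with signed coefficients behaves as a positive one.

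The Gaussian landscape of $H$ on spheres is described in [6], [10], [13], and Proposition 10 follows the method of those papers. Exact high-dimensional analyses exist for gradient span methods [7], for first-order and convex–concave saddle updates driven by a Gaussian matrix [8], and for Hessian descent on independent Gaussian equations [18], [19]. They do not cover (1.2), which inverts a Jacobian at a point that depends on all the previous inverses. We know of no earlier exact threshold for Newton's method on (1.6).

## 2. SEMILOCAL CONVERGENCE ANALYSIS UNDER MOMENT MAJORANTS

Fix $d\ge2$ and let $n\to\infty$. Constants never depend on $n$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norms, and $\|w\|=\max_p\|A_p\|$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$.

All arrays are assumed to have finite moments and to satisfy

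$$\mathbb E\|w\|^{q_n}\le L^{q_n}\quad\text{for a constant $L$ and some $q_n$ with }q_n/\log n\to\infty. \tag{2.1}$$

In particular, $\|w\|\le2L$ w.o.p.

**Definition 1.** (i) The *path of $G$ is regular*, with constants $R$ and $K\ge1$, if w.o.p. there is a continuous curve $x(\lambda)$, $0\le\lambda\le1$, such that

$$x(\lambda)=\lambda G(x(\lambda)),\qquad |x(\lambda)|\le R,\qquad \|(I-\lambda G'(x(\lambda)))^{-1}\|\le K.$$

Such a curve is unique, by the implicit function theorem.

(ii) *Newton's method converges regularly* if there are constants $C$ and $\theta<1$ such that w.o.p. the following hold. All iterates from $x_0=0$ are defined, they converge to a zero $x^\star$, and for all $k\ge0$ and $s\in[0,1]$,

$$|x_k-x^\star|\le C\theta^{2^k},\qquad \|F'(x_k+s(x_{k+1}-x_k))^{-1}\|\le C,\qquad \|(I-sA_1)^{-1}\|\le C.$$

When $A_1=0$ the last requirement is void. In that case (ii) is the kind of convergence that (1.3) provides when its constants are independent of $n$ and its first positive root is simple.

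**Trees.** Regard $A_0,\dots,A_d$ as formal multilinear symbols. A *vector tree* is $A_0$ or an expression $A_p(v_1,\dots,v_p)$ with vector trees $v_i$. A *matrix tree* is a finite product, possibly the empty product $I$, of expressions $A_p(v_1,\dots,\cdot,\dots,v_p)$ with one free slot. It acts on vector trees by substitution. The *degree* of a tree is its number of symbols, and there are finitely many trees of each degree.

We use formal series of trees with real coefficients independent of $n$. The part of $P$ of degree $m$ is $P^{(m)}$, and $P\preceq T$ means inequality of all coefficients. For a finite series, $P(w)$ denotes its value at the array $w$.

**Spaces and cones.** For a sequence $u=(u_n)$ of random vectors or matrices, defined at least w.o.p., put

$$\|u\|_*=\inf\{C:\ \|u_n\|\le C\text{ w.o.p.}\}.$$

Let $\mathcal X$ (vectors) and $\mathcal A$ (matrices) consist of the sequences with $\|u\|_*<\infty$, modulo those with $\|u\|_*=0$. Both spaces are complete. Indeed, if $\sum_j\|u^j\|_*<\infty$, we may choose representatives bounded everywhere by $\|u^j\|_*+2^{-j}$ and add them pointwise.

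Thus $\mathcal A$ is a Banach algebra acting on $\mathcal X$. An element of $\mathcal A$ is invertible exactly when its matrices have bounded inverses w.o.p. Each $A_p$ is a multilinear map on $\mathcal X$ of norm at most $2L$.

For a given array $w$, let $\mathcal X_+$ and $\mathcal A_+$ be the closures of the sets of values $P(w)$, where $P\succeq0$ is a finite vector or matrix series. Write $u\le v$ if $v-u$ lies in the relevant cone. The cones are stable under sums, products and the maps $A_p$. Hence $G$ and $G'$ are positive and increasing on $\mathcal X_+$, and

$$Q(x,h):=G(x+h)-G(x)-G'(x)h$$

belongs to $\mathcal X_+$ whenever $x$ and $h$ do.

We begin with one step of continuation, valid in $\mathbb R^n$ and in $\mathcal X$.

**Lemma 2.** *Let $\ell\ge1$ bound $G,G',G''$ on the ball of radius $R+1$. Let $K\ge1$, and set*

$$r=\frac1{4K\ell},\qquad\delta=\frac1{8K^2\ell^2}. \tag{2.2}$$

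*Assume that $0\le\lambda\le1$, that $\|y\|\le R$, that $S=(I-\lambda G'(y))^{-1}$ has norm at most $K$, and that $\varepsilon=\|y-\lambda G(y)\|\le r/(4K)$.*

*Then, for $\lambda\le\mu\le\lambda+\delta$, the equation $y'=\mu G(y')$ has exactly one solution with $\|y'-y\|\le r$. It depends continuously on $(y,\lambda,\mu)$, and with $S'=(I-\mu G'(y'))^{-1}$,*

$$\|y'-y\|\le2K(\varepsilon+\ell(\mu-\lambda)),\qquad\|S'\|\le2K.$$

*If $\varepsilon=0$, $y\in\mathcal X_+$ and $S\in\mathcal A_+$, then $y'\in\mathcal X_+$ and $S'\in\mathcal A_+$.*

*Proof.* The point $y+h$ is a solution if and only if $h$ is fixed by

$$\Psi(h)=S\,[\lambda G(y)-y+(\mu-\lambda)G(y+h)+\lambda Q(y,h)].$$

For $\|h\|\le r$ we have $\|\Psi(h)\|\le\frac r4+\frac r2+\frac r8$. Also $\Psi'(h)=S\Delta$, where $\Delta=\mu G'(y+h)-\lambda G'(y)$, and $\|S\Delta\|\le K\ell(\delta+r)\le\frac12$. The contraction principle gives the fixed point, with $\|h\|\le2\|\Psi(0)\|$, and $S'=\sum_{j\ge0}(S\Delta)^jS$.

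Under the last set of assumptions, $\Psi$ preserves $\mathcal X_+$. Therefore $h\in\mathcal X_+$ and $\Delta\in\mathcal A_+$. □

The next lemma supplies the majorizing sequence; compare [9], [20]. For a vector series $P$, put $V[P]=\sum_{j\ge0}G'(P)^j$, the formal inverse of $I-G'(P)$. Let $U$ be the sum of all vector trees and $V$ the sum of all matrix trees. Then $U=G(U)$ and $V=V[U]$.

**Lemma 3.** *Define $U_0=0$ and $U_{k+1}=U_k+V[U_k](G(U_k)-U_k)$. Then*

$$0\preceq U_k\preceq U_{k+1}\preceq U,$$

*and $U-U_k$ contains no tree of degree less than $2^{k+1}-1$.*

*Proof.* The recursion and $U=G(U)$ give

$$G(U_{k+1})-U_{k+1}=Q(U_k,U_{k+1}-U_k),\qquad U-U_{k+1}=V[U_k]\,Q(U_k,U-U_k).$$

By induction, $U_k$, $G(U_k)-U_k$, $U_{k+1}-U_k$ and $U-U_k$ have nonnegative coefficients. Each term of $Q(x,h)$ contains one symbol $A_p$ and at least two copies of $h$. So the lowest degree $\nu_k$ in $U-U_k$ satisfies $\nu_0=1$ and $\nu_{k+1}\ge2\nu_k+1$. □

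The moment condition turns this formal order into inequalities between norms.

**Lemma 4.** *Assume (1.5). If $0\preceq P\preceq T$ are finite vector or matrix series, then*

$$\|P(w)\|_*\le\|T(\hat w)\|_*.$$

*Consequently $\|u\|_*\le\|v\|_*$ whenever $0\le u\le v$ in the cones of $\hat w$.*

*Proof.* Fix $C_2>C_1>\|T(\hat w)\|_*$ and $D>0$, and let $q=\lceil D\log n\rceil$. As a polynomial in the entries of the array, $\operatorname{tr}(P^{\mathsf T}P)^q$ has nonnegative coefficients, bounded by those of $\operatorname{tr}(T^{\mathsf T}T)^q$. By (1.5),

$$\mathbb E\|P(w)\|^{2q}\le\mathbb E\operatorname{tr}\big(T(\hat w)^{\mathsf T}T(\hat w)\big)^q\le n\,\mathbb E\|T(\hat w)\|^{2q}.$$

The norm of $T(\hat w)$ is bounded by a fixed polynomial in $\|\hat w\|$. Hence (2.1) gives $\mathbb E\|T(\hat w)\|^{4q}\le C_3^{4q}$ for large $n$. By the Cauchy–Schwarz inequality,

$$\mathbb E\|T(\hat w)\|^{2q}\le C_1^{2q}+C_3^{2q}\,\mathbb P(\|T(\hat w)\|>C_1)^{1/2}\le2C_1^{2q}$$

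for large $n$, because $(C_3/C_1)^{2q}$ grows at most polynomially in $n$. Markov's inequality now yields

$$\mathbb P(\|P(w)\|>C_2)\le2n^{1-2D\log(C_2/C_1)}.$$

Since $D$ is arbitrary, the first assertion follows. For the second, note that $\hat w$ majorizes itself, and pass to the closures. □

The following lemma makes no assumption on the signs of moments.

**Lemma 5.** *Suppose that the path of $G$ is regular, or that Newton's method converges regularly. Then there are $\rho>1$, $y\in\mathcal X_+$ and $S\in\mathcal A_+$ such that, for every $N$,*

$$\sum_{m\le N}\rho^mU^{(m)}(w)\le y,\qquad\sum_{m\le N}\rho^mV^{(m)}(w)\le S. \tag{2.3}$$

*In the first case we may take $\rho=1+\delta$, $\|y\|_*\le R+1$ and $\|S\|_*\le2K$. Here $\delta$ is given by (2.2), with $\ell$ depending only on $R,L,d$.*

*Proof.* We first find a zero $x^\star\in\mathcal X_+$ of $F$ with $F'(x^\star)^{-1}\in\mathcal A_+$.

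Suppose the path is regular. Differentiation shows that it is $K\ell$-Lipschitz, and $K\ell\delta<r$. So for $0\le\mu-\lambda\le\delta$, the class of $x(\mu)$ is the solution that Lemma 2 produces from $x(\lambda)$. At $\lambda=0$ the point $0$ and the inverse $I$ lie in the cones. Finitely many applications of Lemma 2 carry this property to $\lambda=1$.

Suppose instead that Newton's method converges regularly. Let $B(s)$, $0\le s\le1$, be a continuous increasing curve in $\mathcal A$ such that all $S(s)=(I-B(s))^{-1}$ exist. For small $s'-s\ge0$, uniformly in $s$,

$$S(s')=\sum_{j\ge0}\big[S(s)(B(s')-B(s))\big]^jS(s).$$

Hence $S(0)\in\mathcal A_+$ implies $S(1)\in\mathcal A_+$. The choice $B(s)=sA_1$ gives $F'(0)^{-1}\in\mathcal A_+$.

Assume that $x_k$, $-F(x_k)$ and $F'(x_k)^{-1}$ lie in the cones, as they do for $k=0$. Then so do $h_k=x_{k+1}-x_k$ and $-F(x_{k+1})=Q(x_k,h_k)$. The choice $B(s)=G'(x_k+sh_k)$ gives $F'(x_{k+1})^{-1}\in\mathcal A_+$. The iterates converge in $\mathcal X$ and the inverses are uniformly bounded, so the limit $x^\star$ has the required properties.

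In either case, one more application of Lemma 2 gives $\rho>1$, $y\in\mathcal X_+$ and $S\in\mathcal A_+$ with

$$y=\rho G(y),\qquad S=I+\rho G'(y)S.$$

Denote the sums in (2.3) by $Y_N$ and $S_N$. Removing the outermost symbol of each tree shows that

$$Y_{N+1}\le\rho G(Y_N),\qquad S_{N+1}\le I+\rho G'(Y_N)S_N.$$

Since $Y_0=0\le y$ and $S_0=I\le S$, induction proves (2.3). □

We can now state the majorant principle.

**Theorem 6.** *Let $w$ and $\hat w$ satisfy (2.1) and (1.5). Assume that the path of $\hat G$ is regular with constants $R,K$, and let $\rho=1+\delta$ as in Lemma 5.*

*Then the path of $G$ is regular, and Newton's method for $F(x)=x-G(x)$ converges regularly to its end point $x^\star$. W.o.p., for all $k\ge0$,*

$$|x_k-x^\star|\le(R+2)\,\rho^{-2^k}. \tag{2.4}$$

*Moreover, if $\hat x_k$ and $\hat x^\star$ are the iterates and their limit for $\hat G$, then*

$$\|x_{k+1}-x_k\|_*\le\|\hat x_{k+1}-\hat x_k\|_*,\qquad\|x^\star-x_k\|_*\le\|\hat x^\star-\hat x_k\|_*. \tag{2.5}$$

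*Finally, $x^\star=\sum_mU^{(m)}(w)$, with absolute convergence in $\mathcal X$.*

*Proof. Step 1: summation of the series.* Apply Lemma 5 to $\hat w$, and then Lemma 4. If $0\preceq P\preceq U$, we get $\|P^{(m)}(w)\|_*\le(R+1)\rho^{-m}$, and the same at $\hat w$. Thus $P(w)=\sum_mP^{(m)}(w)$ and $P(\hat w)$ are absolutely convergent.

If $P$ has no term of degree below $\nu$, its partial sums are dominated by those of $\rho^{-\nu}\sum_m\rho^mU^{(m)}$. Therefore

$$\|P(w)\|_*\le\|P(\hat w)\|_*\le(R+1)\rho^{-\nu}. \tag{2.6}$$

In the same way, every matrix series with $0\preceq P\preceq V$ converges absolutely, and

$$\|P(w)\|_*\le2K. \tag{2.7}$$

Absolutely convergent series can be inserted into bounded multilinear maps and regrouped by degree. So the formal identities among these series hold in $\mathcal X$ and $\mathcal A$.

*Step 2: the path.* Choose representatives of $U^{(m)}(w)$ bounded everywhere by $(R+2)\rho^{-m}$, and use them to define $z(\lambda)=\sum_m\lambda^mU^{(m)}(w)$. This curve is Lipschitz on $[0,1]$, with a deterministic constant. For each fixed $\lambda$ we have, in $\mathcal X$ and $\mathcal A$,

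$$z(\lambda)=\lambda G(z(\lambda)),\qquad(I-\lambda G'(z(\lambda)))^{-1}=\sum_m\lambda^mV^{(m)}(w).$$

Apply (2.6) and (2.7) on a fine finite grid of values of $\lambda$. For every $\varepsilon>0$, it follows that w.o.p., simultaneously for all $\lambda\in[0,1]$,

$$|z(\lambda)|\le R+2,\qquad|z(\lambda)-\lambda G(z(\lambda))|\le\varepsilon,\qquad\|(I-\lambda G'(z(\lambda)))^{-1}\|\le3K.$$

Lemma 2 in $\mathbb R^n$, with $\mu=\lambda$, corrects $z$ by $O(\varepsilon)$ to a regular path. Since $\varepsilon$ is arbitrary, its end point $x^\star$ represents $U(w)$.

*Step 3: each fixed iterate.* Suppose that $x_k$ is defined w.o.p. and represents $U_k(w)$. Then $F'(x_k)$ has the inverse $V[U_k](w)$ in $\mathcal A$. Hence $x_{k+1}$ is defined w.o.p. and represents $U_{k+1}(w)$. The same holds for $\hat w$. Lemma 3 and (2.6) now give (2.5) and

$$\|x^\star-x_k\|_*\le(R+1)\rho^{1-2^{k+1}}. \tag{2.8}$$

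For $s\in[0,1]$, both $V[U_k+s(U_{k+1}-U_k)]$ and $\sum_js^jA_1^j$ lie between $0$ and $V$. By (2.7) and a finite grid in $s$, the inverses in Definition 1(ii) are bounded by $3K$ w.o.p., for each fixed $k$.

*Step 4: all iterates at once.* Since $F'(x^\star)^{-1}$ and $F''$ are bounded, there are constants $C_0\ge1$ and $0<r_0\le1/C_0$ with the following property w.o.p. If $|y-x^\star|\le r_0$, then $\|F'(y)^{-1}\|\le C_0$, and the Newton step from $y$ leaves an error of at most $C_0|y-x^\star|^2$.

Fix $k_0$ such that

$$(R+2)\rho^{1-2^{k_0+1}}\le\min\{r_0,\ \rho^{-2^{k_0}}/C_0\}.$$

Intersect the finitely many events supplied by Step 3 for $k\le k_0$. On the intersection, (2.8) gives (2.4) for $k\le k_0$. All later iterates stay within $r_0$ of $x^\star$, and $C_0|x_k-x^\star|\le\rho^{-2^k}$ by induction. This proves (2.4) and regular convergence. □

**Theorem 7.** *Let $w$ satisfy (2.1), and assume $\mathbb E\,w^\alpha\ge0$ for every monomial. Then Newton's method converges regularly if and only if the path of $G$ is regular.*

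*Proof.* Sufficiency is Theorem 6 with $\hat w=w$. Conversely, regular convergence implies (2.3), by Lemma 5. Steps 1 and 2 above used only (2.3), with the norms of $y$ and $S$ as constants. They show that the path is regular. □

**Remark 8.** The moments are nonnegative when the entries of $w$ are jointly Gaussian with nonnegative means and covariances, by Wick's formula. They are also nonnegative when the entries are polynomials with nonnegative coefficients in independent variables, each symmetric or nonnegative. No isotropy or equality of variances is needed.

The moment hypothesis cannot be dropped. Let $G(x)=\phi(\langle x,e_1\rangle)e_1$, with $\phi(s)=1-4s^2+3s^3$. On $[0,\frac12]$ both $\phi$ and $\phi-s\phi'$ are positive, and $s/\phi(s)$ increases past $1$. So the path is regular. However, $x_1=e_1$, and $F'(e_1)$ is singular. □

## 3. THE EXACT CONVERGENCE CONDITION FOR GRADIENT SYSTEMS

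Let $f$ and $H$ be given by (1.6), with $d\ge2$, $\gamma_p\ge0$ and $\gamma_1\gamma_{d+1}>0$. Assume that the entries $g$ of the tensors are independent, and that for some $M\ge1$,

$$\mathbb Eg=0,\qquad\mathbb Eg^2=1,\qquad\mathbb E|g|^j\le M^j\,\mathbb E|Z|^j\quad(j\ge1), \tag{3.1}$$

where $Z$ is standard normal. The entries need not be symmetric or identically distributed.

We take $G=\nabla H$. Then $A_{p-1}$ is $\gamma_p/\sqrt n$ times the sum of the $p$ maps obtained by choosing one index of $g^{(p)}$ as the output. So the entries of $w$ are nonnegative linear combinations of the variables $g$. The usual net bound for subgaussian tensors gives (2.1) with $q_n=n$.

We use the standard concentration inequalities (Gaussian, Bernstein, Hanson–Wright) from [22]. We also use the semicircle law $\mathrm{sc}$ on $[-2,2]$, and the exponential tail bound for the norm of a matrix from the Gaussian orthogonal ensemble (GOE) [1].

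Let $\psi,\Phi,\Lambda$ be as in (1.7), and put $\kappa=t\psi'/\psi$.

**Lemma 9.** *The function $\kappa$ is strictly increasing and equals $1$ at a point $t_c$. There is $t_f\in(0,t_c)$ such that $\Phi'<0$ on $(0,t_f)$, $\Phi'(t_f)=0$, and*

$$2\sqrt{\psi'(t_f)}<\Phi(t_f)=\Lambda<2\sqrt{\psi'(t_c)}. \tag{3.2}$$

*Proof.* Write $\psi(t)=\sum_j\psi_jt^j$. The functions $\kappa$ and $t^2\psi''/\psi$ are the means of $j$ and $j(j-1)$ under the weights $\psi_jt^j/\psi(t)$. Their derivatives in $\log t$ are covariances of nondecreasing functions of $j$, and these are positive because $\psi_0\psi_d>0$. Both means start from $0$, and $\kappa\to d$ as $t\to\infty$.

Differentiation gives

$$-2t\Phi'(t)=\sqrt{\psi/t}\,\big[(1-\kappa)^2-2t^2\psi''/\psi\big]. \tag{3.3}$$

On $(0,t_c]$ the bracket decreases strictly from $1$ to a negative value. Let $t_f$ be its zero. Next, $\Phi=(1+\kappa)\sqrt{\psi/t}\ge2\sqrt{\psi'}$, with equality only at $t_c$. Since $\psi'$ increases, $\Phi(t)\ge\Phi(t_c)>\Phi(t_f)$ for $t\ge t_c$. This proves (3.2). □

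Since $\Phi(0+)=\infty$, for $\mu>\Lambda$ the equation $\Phi(t)=\mu$ has a unique solution $t(\mu)$ in $(0,t_f)$. When $\Lambda<1$, put $t^\star=t(1)$.

**Proposition 10.** *Let the entries be Gaussian.*

(i) *If $\Lambda<1$, the path of $G$ is regular. For every $\varepsilon>0$, its end point satisfies $\big||x^\star|^2-t^\star\big|\le\varepsilon$ w.o.p.*

(ii) *If $\Lambda>1$, then w.o.p. $f$ has no local minimizer in $\mathbb R^n$. Also, for any constants $R,K$, w.o.p. $F$ has no zero with $|x|\le R$ and $\|F'(x)^{-1}\|\le K$.*

*Proof.* We study the solutions of

$$\mu x=\nabla H(x) \tag{3.4}$$

for fixed $\mu\ge1$. W.o.p. $|\nabla H(0)|\ge\gamma_1/2$, and $\nabla H$ has a bounded Lipschitz constant on the unit ball. So there is $t_0=t_0(\mu)>0$ such that w.o.p. no solution has $|x|^2\le t_0$.

*Step 1: the conditional Hessian.* We have

$$n\,\mathbb E\,\partial_iH(x)\partial_jH(y)=\psi(\langle x,y\rangle)\delta_{ij}+\psi'(\langle x,y\rangle)y_ix_j.$$

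By rotation invariance, take $x=\sqrt t\,e_1$. The components of $\nabla H(x)$ are independent. The first has variance $(\psi+t\psi')/n$, and the others have variance $\psi/n$. Differentiating the covariance gives, for $j\ge2$,

$$n\operatorname{Var}\partial_{1j}H=\psi'+t\psi'',\qquad n\operatorname{Cov}(\partial_{1j}H,\partial_jH)=\sqrt t\,\psi',$$

$$n\operatorname{Cov}(\partial_{11}H,\partial_1H)=\sqrt t\,(2\psi'+t\psi'').$$

All other covariances between the Hessian and the gradient vanish. Conditionally on (3.4), the Hessian therefore has three independent parts:

- a GOE block with indices $i,j\ge2$ and off-diagonal variance $\psi'/n$;
- a column of independent centered Gaussians of variance $v/n$;
- a Gaussian corner entry with mean $m$ and variance $O(1/n)$.

Here

$$v=\psi'+t\psi''-\frac{t\psi'^2}{\psi},\qquad m=\frac{\mu t(2\psi'+t\psi'')}{\psi+t\psi'}. \tag{3.5}$$

Let $W_t$ denote $\mu I-\nabla^2H(x)$ under this conditional law.

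*Step 2: counting solutions.* Let $J\subset(0,\infty)$ be compact, and let $\mathcal B$ be a Borel set of matrices invariant under orthogonal conjugation. Let $\mathcal N$ count the solutions of (3.4) with $|x|^2\in J$ and $\mu I-\nabla^2H(x)\in\mathcal B$.

The vector $\nabla H(0)$ has a density and is independent of $\nabla H-\nabla H(0)$. The area formula thus gives the Kac–Rice identity

$$\mathbb E\mathcal N=\int_{|x|^2\in J}\mathbb E\big[|\det W_{|x|^2}|\,\mathbf 1_{\mathcal B}(W_{|x|^2})\big]\,p_{\nabla H(x)}(\mu x)\,dx,$$

where $p_{\nabla H(x)}$ is the density of $\nabla H(x)$.

For $\varepsilon>0$ we have $(\det W_t)^2\le\exp\operatorname{tr}\log(W_t^2+\varepsilon I)$. The trace is an $O_\varepsilon(1)$-Lipschitz function of the standardized entries. By Gaussian concentration, interlacing and the semicircle law,

$$\frac1n\log\mathbb E(\det W_t)^2\le\int\log\big((\mu-\sqrt{\psi'}s)^2+\varepsilon\big)\,\mathrm{sc}(ds)+o(1),$$

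uniformly on $J$. As $\varepsilon\downarrow0$ the integral converges uniformly on $J$, by Dini's theorem. The Cauchy–Schwarz inequality and Stirling's formula now yield

$$\mathbb E\mathcal N\le e^{o(n)}\sup_{t\in J}e^{n\Theta(t,\mu)}\,\mathbb P(W_t\in\mathcal B)^{1/2}, \tag{3.6}$$

with the continuous function

$$\Theta(t,\mu)=\frac12+\frac12\log\frac t\psi-\frac{\mu^2t}{2(\psi+t\psi')}+\int\log|\mu-\sqrt{\psi'}s|\,\mathrm{sc}(ds).$$

*Step 3: the sign of $\Theta$.* For $\mu\ge2\sqrt{\psi'}$, define $\chi=\chi(t,\mu)>0$ by $\mu=\chi^{-1}+\psi'\chi$ and $\psi'\chi^2\le1$. Then $\chi=\int(\mu-\sqrt{\psi'}s)^{-1}\mathrm{sc}(ds)$, and the integral in $\Theta$ equals $-\log\chi+\frac12\psi'\chi^2$.

With $z=t/(\psi\chi^2)\ge\kappa$, we obtain

$$2\Theta=\log z+\frac{(z+\kappa)(1-z)}{z(1+\kappa)}.$$

The right side vanishes at $z=1$, and its derivative in $z$ is $-(z-1)(z-\kappa)/(z^2(1+\kappa))$. Also, $z=1$ implies $\mu=\Phi(t)$. Consequently,

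$$t<t_c,\ \ \mu\ge2\sqrt{\psi'(t)}\quad\Longrightarrow\quad\Theta(t,\mu)\le0,\ \text{ with equality only if }\Phi(t)=\mu. \tag{3.7}$$

*Step 4: proof of (i).* By Lemma 2, w.o.p. the path exists on a fixed interval $[0,\lambda_0]$, with $|x(\lambda)|^2<t_f$ and inverses bounded by $2$.

Let $\mu\in[1,1/\lambda_0]$. By (3.2), implication (3.7) applies to all $t\le t_f$. Hence, for every $\varepsilon>0$, (3.6) shows that w.o.p. all solutions of (3.4) with $|x|^2\le t_f$ satisfy

$$\big||x|^2-t(\mu)\big|\le\varepsilon. \tag{3.8}$$

For small $\beta\ge0$, the lower block of $W_t-\beta I$ is positive definite, with a fixed gap, outside an event of exponentially small probability. Outside another such event, the Schur complement of this block is within any prescribed distance of

$$\mu-\beta-m-v\,\chi(t,\mu-\beta). \tag{3.9}$$

This follows from the concentration of the spectrum and the Hanson–Wright inequality.

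At $\beta=0$ and $t=t(\mu)$ we have $\chi=\sqrt{t/\psi}$. Substitution of (3.5) turns (3.9) into the right side of (3.3), which is positive. By compactness there is $\beta>0$, independent of $\mu\in[1,1/\lambda_0]$, such that $\mathbb P(\lambda_{\min}(W_t)<\beta)$ is exponentially small, uniformly for $t$ near $t(\mu)$. Since $\Theta\le0$, (3.6) shows that w.o.p. all the solutions just considered also satisfy

$$\lambda_{\min}(\mu I-\nabla^2H(x))\ge\beta. \tag{3.10}$$

Take $\varepsilon<(t_f-t^\star)/2$ and a fine finite grid in $[\lambda_0,1]$. Impose (3.8) and (3.10) for $\mu=1/\lambda$ at all grid points. At a grid point reached by the path, $|x(\lambda)|^2\le t^\star+\varepsilon$, and the inverse is bounded by $1/(\lambda_0\beta)$. These bounds do not depend on the mesh. If the mesh is small enough, Lemma 2 continues the path to the next grid point within $|x|^2\le t_f$. There (3.8) and (3.10) restore the bounds. Induction proves (i).

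*Step 5: proof of (ii).* Take $\mu=1$. If $4\psi'(t)\le1$, then $t<t_c$ by (3.2), and $\Theta(t,1)<0$ by (3.7). By continuity of $\Theta$, (3.6) and the choice of $t_0$, there is $t_1>0$ with $4\psi'(t_1)>1$ such that w.o.p. $F$ has no zero in $|x|^2\le t_1$.

Put $B(x)=\nabla^2H(x)/\sqrt{\psi'(|x|^2)}$. Fix a bounded Lipschitz function $\phi$ and a shell $t_1\le|x|^2\le R_0^2$. At each point of the shell, the mean of $n^{-1}\operatorname{tr}\phi(B(x))$ tends uniformly to $\int\phi\,d\mathrm{sc}$. This statistic is $O(1/n)$-Lipschitz in the standardized entries, so a fixed deviation has probability at most $2e^{-c_1n^2}$, with $c_1>0$.

The shell has nets of any fixed mesh with $e^{O(n)}$ points, and w.o.p. $B$ has a bounded Lipschitz constant on it. So the approximation holds w.o.p. throughout the shell. For $|x|\ge R_0$ the term of highest degree dominates, and w.o.p.

$$\|B(x)-B(R_0x/|x|)\|=O(1/R_0).$$

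Choose $R_0$ large and use finitely many bump functions $\phi$. For any $\varepsilon>0$, we conclude that w.o.p., for all $|x|^2\ge t_1$, every point of $[-2,2]$ is within $\varepsilon$ of an eigenvalue of $B(x)$.

Now $F'(x)=I-\sqrt{\psi'(|x|^2)}\,B(x)$ and $\psi'(|x|^2)\ge\psi'(t_1)>\frac14$. For small $\varepsilon$, therefore, $F'(x)$ has a negative eigenvalue. It also has an eigenvalue of modulus at most $\varepsilon\sqrt{\psi'(|x|^2)}$. Both assertions follow. □

Two more lemmas will remove the Gaussian assumption. In the first, the bound depends on the variance and not on the subgaussian constant.

**Lemma 11.** *Let $T$ be a tensor of order $p$ whose entries are independent copies of a fixed centered subgaussian variable of variance $\sigma^2>0$. Then $\|T\|\le C_p\sigma\sqrt n$ w.o.p., where $C_p$ depends only on $p$.*

*Proof.* A symmetric convex body of dimension $j$ has a $\frac1{2p}$-net, in its own norm, with at most $(1+4p)^j$ points. The supremum of a multilinear map over at most $p$ such bodies is at most twice its maximum over the nets.

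Split each unit argument of $T$ into a *flat* part, with coordinates at most $n^{-1/3}$ in modulus, and a *sparse* part, with at most $n^{2/3}$ nonzero coordinates. This produces $2^p$ terms.

Suppose that at least two arguments are flat. At fixed net points the term is a weighted sum of the entries. The weights have square sum at most $1$ and moduli at most $n^{-2/3}$. By Bernstein's inequality, the term exceeds $u\sigma\sqrt n$ in modulus with probability at most $2\exp(-(\frac12-o(1))u^2n)$. For a suitable $u=u(p)$ we can take the union over the $(1+4p)^{pn}$ net points.

Otherwise $p-1$ arguments are sparse. Fixing them leaves a vector with $n$ independent, uniformly subgaussian coordinates of variance at most $\sigma^2$. Its length exceeds $2\sigma\sqrt n$ with exponentially small probability. There are only $e^{o(n)}$ choices of supports and net points. □

The second lemma is a tree count of the kind used in [5].

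**Lemma 12.** *Under (3.1), for any vector trees $u,v$, the limit of $\mathbb E\langle u(w),v(w)\rangle$ exists, is nonnegative, and does not depend on the laws of the entries.*

*Proof.* Join the roots of $u$ and $v$ by an edge, obtaining a tree with $m$ vertices. The inner product is a fixed nonnegative combination of sums

$$n^{-m/2}\sum_{\text{labelings}}\ \prod_{\text{vertices}}g.$$

Here the edges are labeled by $1,\dots,n$. A vertex of valence $p$ carries the entry of $g^{(p)}$ indexed by its edge labels, in a prescribed order. A labeling contributes only if every variable in it occurs at least twice, and its contribution before normalization is bounded.

Consider such a labeling, with $N$ distinct labels. Form the bipartite multigraph $\Gamma$ joining each distinct variable to the labels in its slots. It is connected. The sum of $p-1$ over all vertices of the tree is $m-2$. Hence

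$$N\le1+\sum_{\text{distinct variables}}(p-1)\le1+\frac{m-2}2=\frac m2.$$

Labelings with $N<m/2$ contribute $o(1)$. If $N=m/2$, then $\Gamma$ is a tree, and every variable of order at least two occurs exactly twice.

In that case, suppose that $g^{(1)}_i$ occurs $e$ times, and that the label $i$ has $j$ other neighbors in $\Gamma$. Exactly $j+e/2$ edges carry this label, so deleting them leaves $j+e/2+1$ components of the original tree. Of these, $e$ are isolated leaves. Each of the other $j$ branches of $\Gamma\setminus\{i\}$ accounts for at least one more. Thus $e+j\le j+e/2+1$, which forces $e=2$.

So in every labeling with $N=m/2$ all variables occur exactly twice, and the expectation is $1$. The limit counts the corresponding patterns of equal labels. □

**Theorem 13.** *Let $f$ be given by (1.6), with $d\ge2$, $\gamma_p\ge0$, $\gamma_1\gamma_{d+1}>0$, and independent entries satisfying (3.1). Then Newton's method for $\nabla f=0$, started at $0$, converges regularly if and only if*

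$$\psi(t)+t\psi'(t)<\sqrt{t\psi(t)}\quad\text{for some }t>0, \tag{3.11}$$

*that is, if and only if $\Lambda<1$. In that case its limit $x^\star$ is w.o.p. a strict local minimizer of $f$, and $|x^\star|^2\to t^\star$ in probability.*

*Proof. Sufficiency.* Let $\Lambda<1$ and $0<\sigma<1$. Put

$$C=M^3/\sigma^2,\qquad\varepsilon=\sigma^2/(6C^2).$$

Let $\zeta$ take the values $2,-1,0$ with probabilities $\varepsilon,2\varepsilon,1-3\varepsilon$. Set $Y=C\zeta|Z'|$, with $Z'$ an independent standard normal variable. Then $Y$ is centered and subgaussian, with variance $\sigma^2$. Since $\mathbb E\zeta^j\ge6\varepsilon$ for $j\ge2$,

$$\mathbb EY^j\ge\sigma^2C^{j-2}\,\mathbb E|Z|^j\ge M^j\,\mathbb E|Z|^j\qquad(j\ge3).$$

Let $\hat g=Z+Y$, with independent summands. All moments of $Z$ and $Y$ are nonnegative, so $|\mathbb Eg^j|\le\mathbb E\hat g^j$ for every $j$. Build $\hat G$ from independent copies of $\hat g$, as $G$ is built from the $g$. By independence, and because the entries of $w$ are nonnegative combinations of the $g$, condition (1.5) holds.

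By Lemma 11, $\hat w$ is w.o.p. within $O(\sigma)$ of the Gaussian array built from the variables $Z$. The Gaussian path is regular, by Proposition 10(i). For small $\sigma$, Lemma 2 with $\mu=\lambda$ corrects it by $O(\sigma)$ to a regular path of $\hat G$.

Theorem 6 now gives regular convergence for $G$. Estimate (2.5) with $k=0$ gives $\|x^\star\|_*\le\sqrt{t^\star}+O(\sigma)$. Letting $\sigma\to0$,

$$\|x^\star\|_*^2\le t^\star. \tag{3.12}$$

Along the path of $G$, the matrices $I-\lambda\nabla^2H(x(\lambda))$ are symmetric and invertible, and the first of them is $I$. Hence $\nabla^2f(x^\star)$ is positive definite.

*Location of the solution.* By Lemma 12, the numbers

$$c_{jm}=\lim_n\mathbb E\langle U^{(j)}(w),U^{(m)}(w)\rangle\ge0$$

do not depend on the laws of the entries. Put $\tau(\lambda)=\sum_{j,m}c_{jm}\lambda^{j+m}$.

Replacing $H$ by $\lambda H$ multiplies $\Phi$ by $\lambda$ and $U^{(m)}(w)$ by $\lambda^m$. In the Gaussian case, Proposition 10(i) and the absolutely convergent expansion in Theorem 6 therefore give

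$$\tau(\lambda)=t(1/\lambda)\qquad(0<\lambda<1/\Lambda). \tag{3.13}$$

If $\Lambda<1$, the same expansion for general entries shows that a uniformly bounded representative of $x^\star$ satisfies $\mathbb E|x^\star|^2\to\tau(1)=t^\star$. Together with (3.12), this gives $|x^\star|^2\to t^\star$ in probability.

*Necessity.* For $u\in\mathcal X$, put $|u|_2=\limsup_n(\mathbb E|u_n|^2)^{1/2}$, using a uniformly bounded representative. This is a seminorm, and $|u|_2\le\|u\|_*$. For a finite series the truncation is immaterial, by (2.1). Lemma 12 shows that $|u|_2\le|u+v|_2$ for values of finite nonnegative series, and hence for all $u,v\in\mathcal X_+$.

Suppose that Newton's method converges regularly. Lemma 5 gives $|U^{(m)}(w)|_2\le\|y\|_*\rho^{-m}$ for some $\rho>1$. So $\tau$ is analytic for $|\lambda|<\rho$.

If $\Lambda\ge1$, this disc contains $1/\Lambda$. By (3.13),

$$\Phi'(\tau(\lambda))\,\tau'(\lambda)=-\lambda^{-2}\qquad(0<\lambda<1/\Lambda).$$

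As $\lambda\uparrow1/\Lambda$, we have $\tau(\lambda)\to t_f$, while $\tau'$ stays bounded. The left side tends to $0$ and the right side to $-\Lambda^2$. This contradiction proves $\Lambda<1$. □

**Remark 14.** For Gaussian entries and $\Lambda\ne1$, Theorem 13 and Proposition 10(ii) leave no gap between existence and computation. W.o.p., either $f$ has no local minimizer, or Newton's method from the origin finds one to accuracy $\varepsilon$ in $\log_2\log(1/\varepsilon)+O(1)$ steps.

The results have three limits. They are asymptotic in $n$ and, unlike [2], [11], [14], do not certify a single instance. For $\Lambda\ge1$ they do not exclude irregular convergence, for instance to a nearly singular saddle point. The absence of local minimizers for $\Lambda>1$ is proved only for Gaussian entries. □

**Example 15.** Let the entries be Gaussian. The maximum of $n^{-1/2}\langle g^{(p)},x^{\otimes p}\rangle$ on the unit sphere converges to a constant $E_p$, with $E_3\approx1.657$ and $E_4\approx1.794$ [3], [21]. A symmetric multilinear form on a Euclidean space attains its norm on the diagonal, so these constants determine the limits of $c$ and $a$. Also $\eta\to\gamma_1$ in both cases below.

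If only $\gamma_1$ and $\gamma_3$ are nonzero, then $a=0$ and $c\to6E_3\gamma_3$. The Lipschitz and center-Lipschitz constants of $F'$ both equal $c$, so the latter brings no gain. Formula (3.3) gives

$$\Lambda^2=12\,(2\sqrt3-3)^{1/2}\,\gamma_1\gamma_3.$$

If only $\gamma_1$ and $\gamma_4$ are nonzero, then $c=0$ and $a\to24E_4\gamma_4$. Formula (3.3) gives $\Lambda^3\approx14.264\,\gamma_1^2\gamma_4$.

**Comparison Table 1**

| Nonzero parameters | Limiting quantity | Condition (1.3) | Exact condition (3.11), rounded |
|---|---|---|---|
| $\gamma_1,\gamma_3$ | $c\eta$ | $\le1/2$ | $<1.216$ |
| $\gamma_1,\gamma_4$ | $a\eta^2$ | $\le8/9$ | $<3.02$ |

Above the exact thresholds in the last column, w.o.p. $f$ has no local minimizer. □

## REFERENCES

[1] G.W. Anderson, A. Guionnet and O. Zeitouni, *An Introduction to Random Matrices*, Cambridge University Press, 2010.

[2] I.K. Argyros and S. Hilout, *On Newton's method using recurrent functions under hypotheses up to the second Fréchet derivative*, Rev. Anal. Numér. Théor. Approx., **41** (2012), pp. 99–113.

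[3] A. Auffinger, G. Ben Arous and J. Černý, *Random matrices and complexity of spin glasses*, Comm. Pure Appl. Math., **66** (2013), pp. 165–201.

[4] A.S. Bandeira and R. van Handel, *Sharp nonasymptotic bounds on the norm of random matrices with independent entries*, Ann. Probab., **44** (2016), pp. 2479–2506.

[5] M. Bayati, M. Lelarge and A. Montanari, *Universality in polytope phase transitions and message passing algorithms*, Ann. Appl. Probab., **25** (2015), pp. 753–822.

[6] D. Belius, J. Černý, S. Nakajima and M.A. Schmidt, *Triviality of the geometry of mixed p-spin spherical Hamiltonians with external field*, J. Stat. Phys., **186** (2022), article 12.

[7] F. Benning and L. Döring, *Gradient span algorithms make predictable progress in high dimension*, J. Mach. Learn. Res., **27** (2026); arXiv:2410.09973.

[8] M. Celentano, C. Cheng, A. Pananjady and K.A. Verchand, *State evolution beyond first-order methods I: Rigorous predictions and finite-sample guarantees*, arXiv:2507.19611.

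[9] J. Esparza, S. Kiefer and M. Luttenberger, *Computing the least fixed point of positive polynomial systems*, SIAM J. Comput., **39** (2010), pp. 2282–2335.

[10] Y.V. Fyodorov, *High-dimensional random fields and random matrix theory*, Markov Process. Related Fields, **21** (2015), pp. 483–518.

[11] J.M. Gutiérrez, *A new semilocal convergence theorem for Newton's method*, J. Comput. Appl. Math., **79** (1997), pp. 131–145.

[12] G.H. Hardy and J.E. Littlewood, *Notes on the theory of series (XIX): A problem concerning majorants of Fourier series*, Quart. J. Math., **6** (1935), pp. 304–315.

[13] B. Huang and M. Sellke, *Strong topological trivialization of multi-species spherical spin glasses*, arXiv:2308.09677.

[14] Z. Huang, *A note on the Kantorovich theorem for Newton iteration*, J. Comput. Appl. Math., **47** (1993), pp. 211–217.

[15] L.V. Kantorovich, *The method of successive approximations for functional equations*, Acta Math., **71** (1939), pp. 63–97.

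[16] L.V. Kantorovich and G.P. Akilov, *Functional Analysis*, Pergamon Press, Oxford, 1982.

[17] H.B. Keller and D.S. Cohen, *Some positone problems suggested by nonlinear heat generation*, J. Math. Mech., **16** (1967), pp. 1361–1376.

[18] A. Montanari and E. Subag, *Solving systems of random equations via first and second-order optimization algorithms*, arXiv:2306.13326.

[19] A. Montanari and E. Subag, *Tight Lipschitz hardness for solving random polynomial equations*, arXiv:2611.28390.

[20] C. Pivoteau, B. Salvy and M. Soria, *Algorithms for combinatorial structures: well-founded systems and Newton iterations*, J. Combin. Theory Ser. A, **119** (2012), pp. 1711–1773.

[21] E. Subag, *The complexity of spherical p-spin models: a second moment approach*, Ann. Probab., **45** (2017), pp. 3385–3450.

[22] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
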